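# A SHORT PROOF OF CONVERGENCE OF THE STOCHASTIC FIXED-POINT ALGORITHM FOR WASSERSTEIN BARYCENTERS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Chen, Neufeld, and Xiang showed that the fixed-point iteration for Wasserstein barycenters keeps its convergence properties, almost surely, when the optimal transport (OT) maps are estimated from samples. We give a short, self-contained proof of their theorem. From OT theory it uses only Brenier's theorem and the basic properties of the Wasserstein metric. The main difficulty is the absolute continuity of accumulation points, which the earlier proof obtains through Alexandrov's theorem and the Monge–Ampère equation. We obtain it by cutting a measure into finitely many pieces and translating them apart. A single compactness statement then yields tightness, the fixed-point property, and the identification of the barycenter.

**Keywords:** Wasserstein barycenter, optimal transport, fixed-point iteration, absolute continuity

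## 1. Introduction

Forecasts, posteriors, and other distributions coming from different sources often have to be merged into one. The Wasserstein barycenter of Agueh and Carlier [1] does this by minimizing an average transport cost.

**Definition 1.1** ($\mathcal W_2$-distance and $\mathcal W_2$-barycenter [1])**.** *For probability measures $\mu,\nu\in\mathcal P_2(\mathbb R^d)$ with set of couplings $\Pi(\mu,\nu)$, put*
$$\mathcal W_2(\mu,\nu)^2:=\inf_{\pi\in\Pi(\mu,\nu)}\int\|x-y\|^2\,\pi(\mathrm dx,\mathrm dy).$$
*Fix $K\ge2$, measures $\nu_1,\dots,\nu_K\in\mathcal P_2(\mathbb R^d)$, and weights $w_1,\dots,w_K>0$ with sum $1$. A $\mathcal W_2$-barycenter is a minimizer over $\mathcal P_2(\mathbb R^d)$ of*
$$V(\mu):=\sum_{k=1}^K w_k\mathcal W_2(\mu,\nu_k)^2.$$

For absolutely continuous $\mu$, let $T^\mu_\nu$ be the OT map from $\mu$ to $\nu$. Álvarez-Esteban, del Barrio, Cuesta-Albertos, and Matrán [2] proposed to find the barycenter by iterating the operator
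$$G(\mu):=\bar T^\mu\sharp\mu,\qquad\text{where }\ \bar T^\mu:=\sum_{k=1}^K w_kT^\mu_{\nu_k}.$$
Chen, Neufeld, and Xiang [4] made the iteration implementable by estimating the maps and truncating the iterates. Their main result [4, Theorem 3.13] states that, almost surely, the iterates are tight and all their $\mathcal W_2$-accumulation points are fixed points of $G$. If $G$ has only one fixed point, the iterates converge to the barycenter.

Their proof has five steps and imports three facts from [2].

- **(a)** The density of $G(\mu)$ is bounded uniformly in $\mu$. This rests on Alexandrov's theorem, a nonsmooth change of variables, and the Monge–Ampère equation [2, Theorem 3.1 & Remark 3.2].
- **(b)** $G$ is continuous. This rests on Skorokhod's representation and a theorem on almost sure convergence of OT maps [2, Theorem 3.1].
- **(c)** The barycenter is a fixed point [2, Corollary 3.5]. This rests on the regularity theorem [1, Theorem 5.1].

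We prove the whole theorem (Theorem 3.9 below) without assuming any of these facts or any lemma of [4]. There are three simplifications.

1. Fact (a) is derived from the translation invariance of Lebesgue measure (Lemma 3.5). No second derivative of a Brenier potential appears.
2. One compactness statement (Proposition 3.7) replaces fact (b), fact (c), and the three steps that [4] spends on tightness. It gives relative compactness in $\mathcal W_2$, which is stronger than tightness and is what the convergence assertion requires.
3. The two Markov and Borel–Cantelli arguments and the summation along subsequences are replaced by one expectation and one telescoping sum.

### 1.1. Literature review

Two lines of work bear on the proof.

*Convergence of the fixed-point iteration.* The decrease of $V$ under $G$ and the uniform integrability of the iterates come from [2], as does the idea of passing a density bound to the limit. Lemma 3.6 is a compact form of the perturbed decrement in [4, Proposition 3.9]. Proposition 3.4, which only ensures that the algorithm is well defined, condenses the arguments of [4, Proposition 3.6 & Lemma 3.11]. Zemel and Panaretos [13] treat the exact iteration as gradient descent, and summing squared gradient norms is the usual argument in that setting. Tanguy, Delon, and Gozlan [11, Proposition 3.8] take weak limits of multi-marginal couplings, as we do. They study an exact, multivalued iteration on compact spaces, whose fixed points need not have densities.

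The later version [5] of [4] treats a more abstract scheme and adds rates under further hypotheses. It also recalls (b) and (c) from [2]. Its full convergence proof was not available to us, so the step-by-step comparison above refers to [4]. The rates of [5] and the construction of particular estimators are separate results, which we do not revisit.

*Absolute continuity by discretization.* Kim and Pass [7], following Figalli and Juillet [6], prove that barycenters on manifolds have densities by discretizing all input measures but one; see also Ma [9]. This is the closest precedent for Lemma 3.5. Those arguments use the optimality of the barycenter, which $G(\mu)$ lacks in general, and we discretize a potential instead. The fact that the gradient of a piecewise affine convex function moves its cells apart is known; see Liu and Pego [8]. We apply it to the images of the cells under a monotone map.

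### 1.2. Organization

Section 2 lists the textbook facts that we use. Section 3.1 describes the algorithm, and Section 3.2 contains the convergence proof.

## 2. Notations and Preliminaries

### 2.1. Notations

We write $\mathscr L$ for Lebesgue measure, $I_d$ for the identity map of $\mathbb R^d$, and $T\sharp\mu:=\mu\circ T^{-1}$. The set $\mathcal P_2(\mathbb R^d)$ consists of the Borel probability measures with finite second moment, and $\mathcal P_{2,\mathrm{ac}}(\mathbb R^d)$ of those that also have a density. A fixed point of $G$ belongs to $\mathcal P_{2,\mathrm{ac}}(\mathbb R^d)$ by definition. The normalized restriction of $\rho$ to $\mathcal X$ is $\rho|_{\mathcal X}:=\mathbb 1_{\mathcal X}\rho/\rho(\mathcal X)$.

The inequality $\mu\le C\mathscr L$ means that $\mu$ has a density bounded by $C$. It passes to weak limits, because it can be tested on nonnegative continuous functions with compact support.

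### 2.2. Convex functions

Let $\psi:\mathbb R^d\to\mathbb R\cup\{\infty\}$ be proper, lower semi-continuous (l.s.c.), and convex. On the set where it exists, $\nabla\psi$ is continuous [10, Theorem 25.5] and monotone, that is, $\langle\nabla\psi(y)-\nabla\psi(x),y-x\rangle\ge0$.

The function $\psi$ is the supremum of its affine minorants $\ell$ [10, Theorem 12.1]. Countably many of them suffice, by Lindelöf's lemma applied to the open sets $\{(x,s):s<\ell(x)\}$.

### 2.3. Optimal transport and Wasserstein distance

**Theorem 2.1** (Brenier's theorem; see [12, Theorem 2.12])**.** *Any $\mu\in\mathcal P_{2,\mathrm{ac}}(\mathbb R^d)$ and $\nu\in\mathcal P_2(\mathbb R^d)$ have exactly one optimal coupling. It equals $[I_d,T^\mu_\nu]\sharp\mu$, where $T^\mu_\nu=\nabla\varphi^\mu_\nu$ for a proper l.s.c. convex function $\varphi^\mu_\nu$ that is differentiable $\mu$-almost everywhere.*

**Theorem 2.2** (Topology of $\mathcal W_2$; see [3, Proposition 7.1.5] and [12, Theorems 7.3 & 7.12])**.** *$\mathcal W_2$ is a metric on $\mathcal P_2(\mathbb R^d)$, and convergence in $\mathcal W_2$ implies weak convergence. A set $\mathcal A\subseteq\mathcal P_2(\mathbb R^d)$ is relatively compact in $\mathcal W_2$ if and only if*
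$$\lim_{R\to\infty}\ \sup_{\mu\in\mathcal A}\int_{\|x\|>R}\|x\|^2\,\mu(\mathrm dx)=0.$$
*In particular, such a set is tight.*

For square-integrable maps $S,T$, the coupling $[S,T]\sharp\mu$ gives
$$\mathcal W_2(S\sharp\mu,T\sharp\mu)\le\|S-T\|_{\mathcal L^2(\mu)}.\tag{2.1}$$

## 3. Stochastic Fixed-Point Algorithm for $\mathcal W_2$-Barycenter

### 3.1. Settings

The hypotheses and the algorithm below are those of [4], where they are written for $w_k=1/K$.

**Definition 3.1** (Admissible sets and measures)**.**

- *$\mathcal S$ consists of the closures of the nonempty, bounded, uniformly convex open subsets of $\mathbb R^d$ with $\mathcal C^2$-boundary.*
- *$\mathcal M$ consists of the probability measures with support in $\mathcal S$ that have, on this support, a Hölder continuous density bounded away from $0$ and $\infty$.*
- *$\mathcal M_{\mathrm{full}}$ consists of the measures in $\mathcal P_{2,\mathrm{ac}}(\mathbb R^d)$ with an everywhere positive density that is locally $\alpha$-Hölder for some $\alpha\in(0,1]$.*

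**Assumption 3.2** (OT map estimator)**.** *For $\mu,\nu\in\mathcal M$ with $0\in\operatorname{supp}(\mu)$ and $m,n,\theta\in\mathbb N$, a random map $\widehat T=\widehat T^{\mu,m}_{\nu,n}(\,\cdot\,;\theta)$ is built from $m$ samples of $\mu$ and $n$ samples of $\nu$, all independent. It has the following properties.*

*(i) **Shape.** Almost surely $\widehat T=\nabla\widehat\varphi$ with $\widehat\varphi\in\mathcal C^2(\mathbb R^d)$, where $\nabla^2\widehat\varphi$ is locally $\alpha$-Hölder and has eigenvalues in $[\underline\lambda,\overline\lambda]\subset(0,\infty)$. The constants $\alpha,\underline\lambda,\overline\lambda$ depend only on $\mu,\nu$.*

*(ii) **Growth.** $\mathbb E\big[\|\widehat T(x)\|^2\big]\le u_1(\nu)+u_2(\nu)\|x\|^2$ for all $x$, with constants depending only on $\nu$.*

*(iii) **Consistency.** For each $\epsilon>0$ there are integers $\overline n(\mu,\nu,\epsilon)$ and $\overline\theta(\mu,\nu,m,n,\epsilon)$ such that $\mathbb E\big[\|\widehat T-T^\mu_\nu\|^2_{\mathcal L^2(\mu)}\big]\le\epsilon$ whenever $m,n\ge\overline n$ and $\theta\ge\overline\theta$.*

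**Setting 3.3** (Inputs)**.** *The inputs are $\nu_1,\dots,\nu_K\in\mathcal M$, a measure $\rho_0\in\mathcal M_{\mathrm{full}}$, an estimator satisfying Assumption 3.2, and sets $\mathcal X_1\subseteq\mathcal X_2\subseteq\cdots$ in $\mathcal S$ with $0\in\mathcal X_1$ and $\bigcup_r\mathcal X_r=\mathbb R^d$.*

> **Algorithm 1** ([4, Algorithm 2])**.** Start from $\widehat\rho_0:=\rho_0$. For $t=0,1,2,\dots$:
>
> 1. Choose $R_t\in\mathbb N$ and output $\widehat\mu_t:=\widehat\rho_t|_{\mathcal X_{R_t}}$.
> 2. For each $k$, choose $N_{t,k},\Theta_{t,k}\in\mathbb N$ and draw $N_{t,k}$ samples from each of $\widehat\mu_t$ and $\nu_k$. Let $\widehat T_{t+1,k}$ be the resulting estimator with parameter $\Theta_{t,k}$.
> 3. Put $\bar T_{t+1}:=\sum_kw_k\widehat T_{t+1,k}$ and $\widehat\rho_{t+1}:=\bar T_{t+1}\sharp\widehat\rho_t$.

Let $\mathcal F_t$ be generated by the samples drawn before round $t$. Given $\mathcal F_t$, the samples of round $t$ are independent. As in [4], the estimator and all choices are understood to be measurable. Thus $\widehat\rho_t,R_t,\widehat\mu_t,N_{t,k},\Theta_{t,k}$ are $\mathcal F_t$-measurable, and the approximation errors are random variables.

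**Proposition 3.4** (Well-definedness and truncation thresholds)**.** *In Setting 3.3, the following hold.*

*(i) Almost surely, $\widehat\rho_t\in\mathcal M_{\mathrm{full}}$, $\widehat\mu_t\in\mathcal M$, and $0\in\operatorname{supp}(\widehat\mu_t)$ for all $t$.*

*(ii) For $\rho\in\mathcal M_{\mathrm{full}}$ and $\epsilon>0$ there are integers $\overline r_1(\rho,\epsilon)$ and $\overline r_2(\rho,\epsilon)$, the latter depending also on $\nu_1,\dots,\nu_K$, such that $\mu:=\rho|_{\mathcal X_r}$ satisfies*
$$\mathcal W_2(\mu,\rho)^2\le\epsilon\quad\text{if }r\ge\overline r_1,\qquad\quad\mathbb E\big[\mathcal W_2(T\sharp\mu,T\sharp\rho)^2\big]\le\epsilon\quad\text{if }r\ge\overline r_2.$$
*Here $T$ is any of the maps $\widehat T^{\mu,m_k}_{\nu_k,n_k}(\,\cdot\,;\theta_k)$ or their weighted mean, and $m_k,n_k,\theta_k$ are arbitrary.*

*Proof of Proposition 3.4.* (i) Suppose that $\widehat\rho_t\in\mathcal M_{\mathrm{full}}$, with density $f$. On the compact set $\mathcal X_{R_t}\ni0$, the function $f$ is Hölder and bounded away from $0$ and $\infty$, so $\widehat\mu_t\in\mathcal M$. By the shape condition, $\bar T_{t+1}$ is the gradient of a strongly convex function with bounded, locally Hölder Hessian. It is therefore a bi-Lipschitz $\mathcal C^1$-diffeomorphism of $\mathbb R^d$. Hence $\widehat\rho_{t+1}$ has a finite second moment and the positive, locally Hölder density $(f/\det\nabla\bar T_{t+1})\circ\bar T_{t+1}^{-1}$. Induction gives (i).

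(ii) We have $|\mu-\rho|=h_r\rho$, where $h_r:=|\mathbb 1_{\mathcal X_r}/\rho(\mathcal X_r)-1|$ is at most $1/\rho(\mathcal X_1)$ and tends to $0$ pointwise. Couple $\mu$ and $\rho$ so that their common mass stays in place. On the remaining mass use $\|T(x)-T(y)\|^2\le2\|T(x)\|^2+2\|T(y)\|^2$. For the listed maps $T$, and also for $T=I_d$, this gives
$$\mathbb E\big[\mathcal W_2(T\sharp\mu,T\sharp\rho)^2\big]\le2\int\mathbb E\big[\|T\|^2\big]h_r\,\mathrm d\rho\le2u\int(1+\|x\|^2)h_r(x)\,\rho(\mathrm dx),$$
where $u:=\max_k\max\{1,u_1(\nu_k),u_2(\nu_k)\}$. The last integral tends to $0$ by dominated convergence. □

### 3.2. Convergence analysis

The next three statements are deterministic. They use only that $\nu_1,\dots,\nu_K\in\mathcal P_2(\mathbb R^d)$ and that $\nu_1\le M\mathscr L$ for some $M<\infty$, both of which hold in Setting 3.3. Put
$$C:=w_1^{-d}M,\qquad\Delta(\mu):=\|\bar T^\mu-I_d\|_{\mathcal L^2(\mu)}.$$

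**Lemma 3.5** (Density bound)**.** *Every $\mu\in\mathcal P_{2,\mathrm{ac}}(\mathbb R^d)$ satisfies $G(\mu)\le C\mathscr L$.*

*Proof of Lemma 3.5.* Let $D$ be a Borel set of full $\mu$-measure on which all $\varphi^\mu_{\nu_k}$ are differentiable. On $D$ we have
$$\bar T^\mu=T+\nabla\psi,\qquad T:=w_1\nabla\varphi^\mu_{\nu_1},\qquad\psi:=\sum_{k\ge2}w_k\varphi^\mu_{\nu_k}.$$
The map $T$ is monotone and continuous on $D$, and $T\sharp\mu\le C\mathscr L$ by scaling.

Write $\psi=\sup_{i\in\mathbb N}\ell_i$, where $\ell_i$ is affine with gradient $g_i$, and let $\psi_n:=\max_{i\le n}\ell_i$. For fixed $n$, partition $D$ into Borel sets $D_1,\dots,D_n$ according to the smallest index attaining this maximum. Put $U_n:=g_i$ on $D_i$ and $S_n:=T+U_n$. If $x\in D_i$ and $y\in D_j$ with $i<j$, monotonicity gives
$$\langle S_n(y)-S_n(x),y-x\rangle\ge\langle g_j-g_i,y-x\rangle=(\ell_j-\ell_i)(y)-(\ell_j-\ell_i)(x)>0.$$
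So the sets $S_n(D_i)$ are disjoint, and the measures $S_n\sharp(\mathbb 1_{D_i}\mu)$ are mutually singular. (For Borel carriers, take the image of a $\sigma$-compact subset of $D_i$ of the same $\mu$-measure.) The $i$-th measure is a translate of $T\sharp(\mathbb 1_{D_i}\mu)$, so it is at most $C\mathscr L$. By mutual singularity, their sum $S_n\sharp\mu$ is also at most $C\mathscr L$.

It remains to let $n\to\infty$. For $x\in D$, $v\in\mathbb R^d$, and $h>0$,
$$h\langle U_n(x),v\rangle\le\psi(x+hv)-\psi_n(x).$$
Letting $n\to\infty$ and then $h\downarrow0$ gives $\limsup_n\langle U_n(x),v\rangle\le\langle\nabla\psi(x),v\rangle$. Applied to $\pm v$, this shows that $U_n\to\nabla\psi$ on $D$. Hence $S_n\sharp\mu\to G(\mu)$ weakly, and the bound passes to the limit. □

**Lemma 3.6** (Decrement of $V$)**.** *For $\mu\in\mathcal P_{2,\mathrm{ac}}(\mathbb R^d)$ and $\eta\in\mathcal P_2(\mathbb R^d)$,*
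$$\Delta(\mu)^2\le V(\mu)-V(\eta)+\mathcal W_2\big(\eta,G(\mu)\big)^2.$$

*Proof of Lemma 3.6.* Expanding the squares shows that
$$\sum_kw_k\|S-T^\mu_{\nu_k}\|^2_{\mathcal L^2(\mu)}-\|S-\bar T^\mu\|^2_{\mathcal L^2(\mu)}$$
has the same value for all square-integrable maps $S$. For $S=I_d$ the value is $V(\mu)-\Delta(\mu)^2$. The map $S=T^{G(\mu)}_\eta\circ\bar T^\mu$ exists by Lemma 3.5 and pushes $\mu$ to $\eta$. For this map the value is at least $V(\eta)-\mathcal W_2(\eta,G(\mu))^2$, by (2.1). □

**Proposition 3.7** (Compactness of approximate fixed points)**.** *Let $\mu_n\in\mathcal P_{2,\mathrm{ac}}(\mathbb R^d)$ satisfy $\Delta(\mu_n)\to0$. Then $(\mu_n)$ is relatively compact in $\mathcal W_2$, and each of its accumulation points is a fixed point of $G$.*

*Proof of Proposition 3.7.* Since $\|\bar T^{\mu_n}\|\le\max_k\|T^{\mu_n}_{\nu_k}\|$ pointwise,
$$\int_{\|x\|>R}\|x\|^2\,G(\mu_n)(\mathrm dx)\le\sum_k\int_{\|y\|>R}\|y\|^2\,\nu_k(\mathrm dy).$$
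By Theorem 2.2, $(G(\mu_n))$ is relatively compact. So is $(\mu_n)$, because $\mathcal W_2(\mu_n,G(\mu_n))\le\Delta(\mu_n)\to0$ by (2.1).

Suppose that $\mu_n\to\mu$ in $\mathcal W_2$ along a subsequence. Then $G(\mu_n)\to\mu$ along it too, and Lemma 3.5 gives $\mu\le C\mathscr L$. The measures $[I_d,T^{\mu_n}_{\nu_1},\dots,T^{\mu_n}_{\nu_K}]\sharp\mu_n$ have tight marginals. By Prokhorov's theorem, a further subsequence converges weakly to a measure $\gamma(\mathrm dx,\mathrm dy_1,\dots,\mathrm dy_K)$ with marginals $\mu,\nu_1,\dots,\nu_K$. Integrals of nonnegative continuous functions are weakly l.s.c., so along this subsequence
$$\begin{aligned}\int\|x-y_k\|^2\,\mathrm d\gamma&\le\lim_n\mathcal W_2(\mu_n,\nu_k)^2=\mathcal W_2(\mu,\nu_k)^2\qquad(1\le k\le K),\\ \int\Big\|x-\sum_kw_ky_k\Big\|^2\mathrm d\gamma&\le\lim_n\Delta(\mu_n)^2=0.\end{aligned}\tag{3.1}$$
The first line and the uniqueness in Theorem 2.1 give $y_k=T^\mu_{\nu_k}(x)$ $\gamma$-almost everywhere. The second line then gives $\bar T^\mu=I_d$ $\mu$-almost everywhere, so $G(\mu)=\mu$. □

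We return to the algorithm, with the parameters prescribed in [4, Setting 3.12].

**Setting 3.8** (Convergence conditions)**.** *Fix $\beta>0$ and put $\epsilon_t:=(t+1)^{-(1+\beta)}$. With any thresholds as in Assumption 3.2(iii) and Proposition 3.4(ii), let*
$$R_0:=\overline r_2(\widehat\rho_0,1),\qquad R_t:=\max\big\{\overline r_1(\widehat\rho_t,\epsilon_{t-1}),\ \overline r_2(\widehat\rho_t,\epsilon_t^2)\big\}\quad(t\ge1),$$
$$N_{t,k}:=\overline n(\widehat\mu_t,\nu_k,\epsilon_t^2),\qquad\Theta_{t,k}:=\overline\theta(\widehat\mu_t,\nu_k,N_{t,k},N_{t,k},\epsilon_t^2)\quad(t\ge0).$$

**Theorem 3.9** (Convergence of Algorithm 1; [4, Theorem 3.13])**.** *In Settings 3.3 and 3.8, the output $(\widehat\mu_t)_{t\ge0}$ of Algorithm 1 has the following properties.*

*(i) Almost surely, it is relatively compact in $\mathcal W_2$, hence tight, and each of its $\mathcal W_2$-accumulation points is a fixed point of $G$.*

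*(ii) If $G$ has only one fixed point, then this point is the unique $\mathcal W_2$-barycenter of $\nu_1,\dots,\nu_K$, and $\widehat\mu_t$ converges to it in $\mathcal W_2$ almost surely.*

*Proof of Theorem 3.9.* (i) By the triangle inequality and (2.1), $\mathcal W_2(\widehat\mu_{t+1},G(\widehat\mu_t))$ is at most
$$e_t:=\mathcal W_2(\widehat\mu_{t+1},\widehat\rho_{t+1})+\mathcal W_2(\bar T_{t+1}\sharp\widehat\rho_t,\bar T_{t+1}\sharp\widehat\mu_t)+\sum_kw_k\big\|\widehat T_{t+1,k}-T^{\widehat\mu_t}_{\nu_k}\big\|_{\mathcal L^2(\widehat\mu_t)}.$$
The first term is at most $\sqrt{\epsilon_t}$ by the choice of $R_{t+1}$. Given $\mathcal F_t$, the second term and each norm in the sum have second moment at most $\epsilon_t^2\le\epsilon_t$, by the choices of $R_t$, $N_{t,k}$, and $\Theta_{t,k}$. Minkowski's inequality gives $\mathbb E[e_t^2]\le9\epsilon_t$. Thus $\sum_te_t^2$ has finite expectation and is finite almost surely.

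Apply Lemma 3.6 with $\mu=\widehat\mu_t$ and $\eta=\widehat\mu_{t+1}$, and sum over $t$. As $V\ge0$,
$$\sum_{t\ge0}\Delta(\widehat\mu_t)^2\le V(\widehat\mu_0)+\sum_{t\ge0}e_t^2<\infty\qquad\text{almost surely.}\tag{3.2}$$
Hence $\Delta(\widehat\mu_t)\to0$ almost surely, and Proposition 3.7 gives (i).

(ii) The function $V$ is continuous, and Gaussian smoothing shows that $\mathcal P_{2,\mathrm{ac}}(\mathbb R^d)$ is dense in $\mathcal P_2(\mathbb R^d)$. So there are sequences $\eta_n\in\mathcal P_{2,\mathrm{ac}}(\mathbb R^d)$ with $V(\eta_n)\to\inf V$, and every barycenter is the limit of one. For any such sequence, Lemma 3.6 with $\mu=\eta_n$ and $\eta=G(\eta_n)$ gives
$$\Delta(\eta_n)^2\le V(\eta_n)-\inf V\to0.$$
By Proposition 3.7, a barycenter exists and every barycenter is a fixed point. If $G$ has only one fixed point $\bar\mu$, then $\bar\mu$ is therefore the unique barycenter. By (i), almost surely $(\widehat\mu_t)$ is relatively compact with no accumulation point other than $\bar\mu$, so it converges to $\bar\mu$. □

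**Remark 3.10** (Role of the density bound)**.** *The relations (3.1) alone do not force $\mu$ to have a density. Take $K=2$, equal weights, and $\nu_1=\nu_2$ the law of a vector $Y$ that is uniform on the unit ball. The law of $(0,Y,-Y)$ satisfies both bounds with $\mu=\delta_0$. Lemma 3.5 is what excludes such limits.*

**Remark 3.11** (Weaker hypotheses)**.** *From (3.2) onward the argument is deterministic. The conclusions therefore hold for every sequence in $\mathcal P_{2,\mathrm{ac}}(\mathbb R^d)$ with $\sum_t\mathcal W_2(\mu_{t+1},G(\mu_t))^2<\infty$, including the exact iteration of [2].*

*For this statement it is enough that $\nu_1,\dots,\nu_K\in\mathcal P_2(\mathbb R^d)$ and that $\nu_1$ has a density $f$, bounded or not. Indeed, run the proof of Lemma 3.5 with the same maps, keeping only the part of $\mu$ on $\{f\circ T^\mu_{\nu_1}\le M\}$. For all $M>0$ and all open sets $O$, it gives*
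$$G(\mu)(O)\le w_1^{-d}M\,\mathscr L(O)+\nu_1(\{f>M\}).$$
*These inequalities pass to weak limits. They imply absolute continuity, by outer regularity of $\mathscr L$ and letting $M\to\infty$. No other consequence of Lemma 3.5 was used.*
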